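# A Symbol Lower Bound for Automata Learners That Replay Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^\lambda$ algorithm of Howar and Steffen learns an automaton with $n$ states and $k$ letters using $O(kn^3+n^2m\log m)$ input symbols, where $m$ bounds the length of counterexamples. We prove a lower bound for *replay learners*, a class that contains $L^\lambda$, TTT, and the classical algorithms. Each membership query of such a learner consists of one factor of a counterexample with at most $m^\delta$ arbitrary symbols on either side, and each hypothesis has at most $m^\delta$ states. Here $\delta>0$ is an absolute constant. For $16\le k\le m$ and $n^{1/\delta}\le m\le 2^{\delta n}$, every replay learner that asks at most $m$ equivalence queries needs $\Omega(nm\min\{k,n\log k\})$ symbols, even if it is randomized and computationally unbounded. When, for example, $k=n^2$ and $m$ is a sufficiently large fixed power of $n$, this is $\Omega(n^2m\log m)$. In that range $L^\lambda$ is optimal among replay learners up to a constant factor.

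**Keywords:** Active Automata Learning · Symbol Complexity · Counterexample Analysis · Lower Bounds

## 1 Introduction

Active automata learning builds a model of a black-box system by testing it. Long tests take long to run, so the total number of input symbols is a central measure of cost. For counterexamples of length $m\ge n$, algorithms in the tradition of Rivest and Schapire use $O(kn^2m+nm\log m)$ symbols [9,13,15]. The $L^\lambda$ algorithm of Howar and Steffen [8] keeps counterexamples out of its data structure and uses $O(kn^3+n^2m\log m)$ symbols. The alphabet size no longer multiplies $m$, but the bound for searching counterexamples grows by a factor of $n$.

Howar and Steffen did not observe the cause of this extra factor in their benchmarks, and they leave lower bounds open. The lower bounds of Angluin [1], Balcázar et al. [4], and Kruger, Garhewal, and Vaandrager [11] count queries. We know of no published lower bound on symbols that multiplies $m$ by a superlinear function of $n$.

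We prove such a bound for learners that use counterexamples as $L^\lambda$ does, replaying one contiguous piece per query. For alphabets of size at least $n\log n$ and sufficiently long counterexamples of polynomial length, the whole term $n^2m\log m$ is necessary for these learners, including the logarithm. The bound allows any data structure, randomization, unlimited computation, and far more than $n$ equivalence queries. It does not cover learners that join several long pieces in one query.

The proof forces the learner through many binary searches in which each comparison requires guessing one of $\Theta(n)$ states. The difficulty is that a small automaton has little randomness, while its states must stay unpredictable along a long word that the learner can read. We resolve this by writing hash functions into the counterexample, which the target evaluates on its own secret transitions.

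**Outline.** Section 2 constructs words that compute hash functions. Section 3 defines replay learners and relates them to existing algorithms. The hard targets are described in Sect. 4, the lower bound is proved in Sect. 5, and Sect. 6 illustrates how it arises.

## 2 Automata and Registers

All acceptors are deterministic and all logarithms are binary. A *factor* of a word is a contiguous, possibly empty, sub-word.

Our targets contain a *register* with values in $\mathbb Z_R$, where $R\ge5$ is odd. The letter $\alpha$ adds $1$ to the register, and $\beta$ swaps the values $0$ and $1$. There are also *key letters* $\gamma_1,\dots,\gamma_\kappa$, whose effect depends on a *key* $g\in\{0,1\}^K$ with $K=\kappa(R-1)/2$. The letter $\gamma_a$ swaps $2j-1$ and $2j$ for exactly those $j\le(R-1)/2$ with $g_{a,j}=1$.

A word *computes* $F:\{0,1\}^K\to\mathbb Z_R$ if, under every key $g$, it adds $F(g)$ to the register. The next lemma combines Barrington's commutator construction [5] with isolation by random linear equations, as in Valiant and Vazirani [16].

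**Lemma 1.** *For every $p\ge2$ there is a distribution on words of length $(pKR)^{O(1)}$ over these letters, each computing a function $F$, such that the values $F(g)$ are uniform and $p$-wise independent.*

*Proof.* An adjacent transposition is induced by a word $\alpha^{R-i}\beta\alpha^i$. Hence every fixed permutation is induced by a word of length at most $R^3$.

For a 3-cycle $\tau$ and a Boolean function $\varphi$ of the key, say that a word *realizes* $\tau^\varphi$ if it induces $\tau$ when $\varphi(g)=1$ and the identity otherwise. Let the word $\sigma$ induce the transposition of $0$ and $2j-1$. Then $\gamma_a\sigma\gamma_a\sigma$ induces the identity if $g_{a,j}=0$ and a fixed 3-cycle otherwise. All 3-cycles are conjugate, so every $\tau^{g_{a,j}}$ can be realized with $O(R^3)$ letters.

Negation is realized by $\tau\cdot(\tau^{-1})^\varphi$. For conjunction, write $\tau$ as the commutator of two 3-cycles $\tau_1,\tau_2$ that share one point. The commutator of $\tau_1^\varphi$ and $\tau_2^\psi$ is then $\tau^{\varphi\wedge\psi}$. Thus a formula of depth $h$ over negation and binary conjunction needs $O(4^hR^3)$ letters. As $R$ is odd, adding a constant $b$ is an even permutation, and so a product of at most $R$ 3-cycles. Therefore $b\cdot\varphi$ is computed by a word of length $O(4^hR^4)$.

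Now let $\varphi$ be the conjunction of $d=\lceil\log p\rceil+1$ uniformly random affine equations over $\mathbb F_2$. It has a formula of depth $O(\log K+\log d)$. Given a key and at most $p-1$ other keys, $\varphi$ holds on the first and on none of the others with probability at least
$$2^{-d}\bigl(1-(p-1)2^{-d}\bigr)\ge \frac1{8p}.$$
Draw $8p^2K$ such functions $\varphi_t$ independently. They all fail for a given choice of keys with probability at most $e^{-pK}$, and there are at most $2^{pK}$ choices to consider. We can therefore fix the $\varphi_t$ so that one of them succeeds for every choice.

Let $F=\sum_t b_t\varphi_t$ with independent uniform $b_t\in\mathbb Z_R$. Among at most $p$ distinct keys, each has a coefficient $b_t$ that affects only its own value. The values are thus independent and uniform. Concatenating the words for the terms gives a word for $F$. □

The second lemma is a standard moment bound (cf. [6]). We will combine it with a union bound over tests, in the manner of Trevisan and Vadhan [14].

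**Lemma 2.** *Let $p$ be even, let $F=(F_1,\dots,F_r)$ consist of independent samples from Lemma 1, and fix $E\subseteq\{0,1\}^K\times\mathbb Z_R^r$. With probability at least $1-2^{-p}$ over $F$,*
$$\Bigl|\Pr_g[(g,F(g))\in E]-\Pr_{g,\xi}[(g,\xi)\in E]\Bigr|\le p\,2^{-K/2},$$
*where $g$ and $\xi$ are independent and uniform.*

*Proof.* The difference equals $2^{-K}\sum_gY_g$, where the $Y_g$ are $p$-wise independent, have mean zero, and satisfy $|Y_g|\le1$. In the expansion of $\mathbb E(\sum_gY_g)^p$, every term in which some key occurs exactly once vanishes. The other terms involve at most $p/2$ keys, so there are at most $2^{Kp/2}(p/2)^p$ of them. Markov's inequality gives $\Pr[|\sum_gY_g|>p2^{K/2}]\le2^{-p}$. □

## 3 MAT Learning by Replay

**MAT Model.** In Angluin's model [2], a *membership query* asks whether the target accepts a word. An *equivalence query* submits a hypothesis, which the teacher either confirms or refutes with a counterexample. The learner *finishes* when a hypothesis is confirmed. Its symbol cost is the total length of its membership queries.

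**Definition 1.** *A learner is an $s$-replay learner if every hypothesis has at most $s$ states and every membership query has the form $uyv$, where $|u|,|v|\le s$ and $y$ is empty or a factor of a counterexample received earlier.*

The words $u$ and $v$ are arbitrary. They may depend on all previous answers and on the full text of all counterexamples.

| Algorithm | Replayed factor | Symbols for $m\ge n$, as listed in [8] |
|---|---|---|
| $L^*$ [2] | prefix | $O(kn^2m^2)$ |
| Kearns/Vazirani [10] | prefix | $O(kn^2m+n^2m^2)$ |
| Maler/Pnueli [12] | suffix | $O(kn^2m^2)$ |
| Rivest/Schapire [13], Packs [7], TTT [9] | suffix | $O(kn^2m+nm\log m)$ |
| $L^\lambda$ [8] | suffix | $O(kn^3+n^2m\log m)$ |

**Fig. 1.** Some replay learners.

**Proposition 1.** *On targets with at most $n$ states, the algorithms in Fig. 1 are $O(n^2)$-replay learners.*

*Proof.* All their hypotheses have at most $n$ states. The first two algorithms query a prefix of a counterexample followed by $O(n)$ letters. The others query $O(n)$ letters, possibly followed by a suffix of a counterexample. In TTT and $L^\lambda$, that counterexample may itself have been derived from an earlier one by replacing a prefix with $O(n)$ letters. Each such derivation is associated with a new state, so at most $n$ of them are nested. □

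We make no such claim for $L^\#$ [15], whose queries concatenate parts of counterexamples with stored witnesses.

## 4 The Hard Targets

**Parameters.** Let $\delta>0$ be a sufficiently small absolute constant, and let $n$ be sufficiently large. Assume $n^{1/\delta}\le m\le2^{\delta n}$ and $16\le k\le m$. Put
$$s=m^\delta,\qquad \Lambda=\lfloor m^{1/4}\rfloor,\qquad D=\Bigl\lceil\frac{\log m}{\log\lfloor k/4\rfloor}\Bigr\rceil,\qquad N=\Bigl\lfloor\frac n{24D}\Bigr\rfloor .$$
Let $R$ be the largest odd integer not exceeding $n/4$, let $\kappa=\min\{\lfloor k/4\rfloor,n^2\}$, and let $p$ be the least even integer with $p\ge s^6$. Then $D\le\log m\le\delta n$ and $n\le s$. Moreover,
$$N\log\Lambda=\Omega(n\log k),\qquad K=\Omega(n\min\{k,n\log k\}),\qquad K\le n^3. \tag{1}$$
All $o(1)$ terms below tend to zero as $n$ grows, uniformly in $k$ and $m$.

The alphabet contains $\alpha$, $\beta$, the key letters, a separator $\#$, a marker $\triangleright$, a blank, and $\lfloor k/4\rfloor$ digits. Any remaining letters act as blanks. A *label* is the marker followed by $D$ digits. There are at least $m$ labels, and two occurrences of labels cannot overlap.

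**The Counterexample.** A *block* is a word from Lemma 1, padded with blanks to a common length $s^{O(1)}$. A *round* is a word
$$\ell_0\;B_1\,\ell_1\;B_2\,\ell_2\cdots B_\Lambda\,\ell_\Lambda\;\#\;\ell_{\Lambda+1}\;\#$$
with blocks $B_i$ and labels $\ell_i$. A *stage* consists of $\Lambda$ rounds. A *lock* consists of 15 groups of $\Lambda$ labels each. The main counterexample is
$$w=(\text{left stages }1,\dots,N)\;(\text{lock})\;(\text{filler})\;(\text{lock})\;(\text{right stages }N,\dots,1).$$
On both sides, stages are numbered from the outside inwards.

The stages and locks have total length $s^{O(1)}m^{1/2}\le m/2$, so we can choose all labels in $w$ to be distinct. The filler consists of blanks and makes $|w|=m$. The blocks will be fixed in Lemma 6. All other statements hold for every choice of blocks.

Under a key $g$, block $B_i$ of a round has the *increment* $F_i(g)$. For $0\le i\le\Lambda$, define the *nominal value* at $\ell_i$ by
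$$\nu_i=\sum_{t\le i}F_t(g)\ \text{ in a left round},\qquad \nu_i=-\sum_{t>i}F_t(g)\ \text{ in a right round}.$$
In both cases $B_i$ takes $\nu_{i-1}$ to $\nu_i$.

**The Target.** A target is specified by a key $g$ and a *position secret* $\theta$. For each stage, $\theta$ selects an *active round* and an index $f\in\{1,\dots,\Lambda\}$. The label $\ell_f$ of the active round is the *secret label* of the stage. In addition, $\theta$ selects one label in each of the 30 lock groups.

The target has the following control states:

- left states $P_1,\dots,P_N$ and $A(x)$ for $x\in\mathbb Z_R$;
- lock states $C_1,\dots,C_{30}$;
- right states $S_N,\dots,S_0$ and $A'(x)$ for $x\in\mathbb Z_R$, and a gate;
- a sink.

It starts in $P_1$ and accepts exactly in $S_0$. We write $P_{N+1}=C_1$ and $C_{31}=S_N$.

The letters of Sect. 2 act on the value $x$ in $A(x)$ and $A'(x)$. The separator sends $A'(0)$ to the gate. It sends every $A(x)$, and every $A'(x)$ with $x\ne0$, to the sink. The only other changes of control state are the *triggers* in Fig. 2, which fire when the stated label has just been read.

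| Part | In state | After label | Go to |
|---|---|---|---|
| left stage $j$ | $P_j$ | $\ell_0$ | $A(0)$ |
| left stage $j$ | $A(\nu_f)$ | $\ell_f$ | $P_{j+1}$ |
| lock group $i$ | $C_i$ | selected label | $C_{i+1}$ |
| right stage $j$ | $S_j$ | $\ell_f$ | $A'(\nu_f)$ |
| right stage $j$ | gate | $\ell_{\Lambda+1}$ | $S_{j-1}$ |

**Fig. 2.** Triggers. Labels and nominal values refer to the active round of the stage.

**Lemma 3.** *Every target is an acceptor with at most $n$ states, and it accepts $w$.*

*Proof.* Besides its control state, the acceptor remembers a partly read label only if this can still complete a trigger of that control state. Each of the $4N+30$ triggers thus adds at most $D$ states. The total is at most
$$2R+2N+33+(4N+30)D\le 2R+(6N+63)D\le n.$$

On $w$, the target waits in $P_j$ for the active round of left stage $j$. It follows the nominal values up to the secret label and moves to $P_{j+1}$. After the left stages it passes both locks. In right stage $j$ it waits for the secret label and follows the nominal values up to $\nu_\Lambda=0$. It then passes through the gate to $S_{j-1}$. The run ends in $S_0$. □

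We call this run the *main run*. A run on a factor of $w$ *joins* the main run if it reaches the same state at the same position.

## 5 The Lower Bound

For a sufficiently small absolute constant $c>0$, put
$$Q=\lfloor cn\min\{k,n\log k\}\rfloor,\qquad \Delta=20Q,\qquad T=\lfloor \tfrac14N\log\Lambda\rfloor .$$
Note that $Q\le s^3$. By (1), we can choose $c$ so that, for large $n$,
$$K\ge12Q\qquad\text{and}\qquad 2N+8Q/R\le T/10. \tag{2}$$
Fix a deterministic $s$-replay learner, with a budget of $Qm/2$ symbols and $m$ equivalence queries. For each membership query, fix a decomposition $uyv$ as in Definition 1.

**The Teacher.** If a hypothesis rejects $w$, the teacher returns $w$. Otherwise let $z$ be the lexicographically first shortest word accepted by the hypothesis, so that $|z|<s$. The teacher returns $z$ if the target rejects it. In the remaining case it answers correctly, using a shortest counterexample if one exists. All counterexamples have length at most $m$. The use of counterexamples that exclude few targets goes back to Angluin [3].

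**Long Queries.** A query is *long* if $y$ is a factor of $w$ that contains a label of each lock. A long query contains the filler, so fewer than $Q$ of them fit into the budget.

Write a long query as $u'\,\ell\,y'\,\ell'\,v'$, where $\ell$ and $\ell'$ are the first and last complete labels in $y$. The query *mentions* $\ell$, $\ell'$, and all labels occurring in $u'$ or $v'$. Counting markers shows that it mentions at most $3s$ labels. It *cuts* the block of $w$ immediately before $\ell$ and the block immediately after $\ell'$, where these exist.

**Two Experiments.** In the *real experiment* we draw $g$, $\theta$, and a residue $\rho\in\mathbb Z_\Delta$ independently and uniformly. In every round, the blocks $B_i$ with $i\equiv\rho\pmod\Delta$ are called *hidden*. They divide $\ell_0,\dots,\ell_\Lambda$ into *cells* of at most $\Delta$ consecutive labels. These notions serve only the analysis, and the learner sees all of $w$.

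We run the learner until it stops, or is about to exceed its budget or violate Definition 1. Equivalence queries are answered by $w$ or $z$, without checking $z$. Membership queries that are not long are rejected without checking. Such an unchecked answer is *false* if the target accepts the word.

Each side has a *current stage*, initially stage 1. A long query *finds* the current stage if it mentions a label $\ell_i$ of that stage's active round with $|i-f|\le\Delta$. A long query *aborts* the experiment if

- **(A1)** it cuts a hidden block,
- **(A2)** it mentions a label in the active round of a stage beyond the current stage of that side, or
- **(A3)** it finds stage $N$ on either side.

If it does not abort, each stage that it finds is replaced as current stage by its successor, and the target answers the query.

If there is no abort and no false answer, the experiment is a true interaction with the teacher in which the learner fails to finish within its budget. We show that this happens with probability at least $3/4$.

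The *ideal experiment* differs in one respect. Each hidden block is assigned an independent uniform increment. We use this increment both in the nominal values and as the effect of the block inside $y'$. The text of $w$ is unchanged, and $u'$ and $v'$ are still evaluated letter by letter. The description of the main run remains valid.

**What an Answer Reveals.** Consider a long query that does not abort, after the current stages have been updated. The *open data* are:

- $g$ and $\rho$;
- the active rounds of the two current stages;
- for every stage found so far, its active round, its index $f$, and the nominal values in that round.

The query *probes* the left side if $\ell$ is a label $\ell_i$, with $i\le\Lambda$, in the active round of the current left stage. The probe *hits* if $u'\ell$ leads to $A(\nu_i)$. Likewise, the query probes the right side if $\ell'$ is such a label of the current right stage. This probe hits if the run on $v'$ from $A'(\nu_i)$ reaches the gate. In either case we also say that the cell of $\ell_i$ is hit.

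Since (A2) does not occur, a probed stage was already current before the query and was not found by it. Hence every probe satisfies $|i-f|>\Delta$.

**Lemma 4.** *In both experiments, the following hold for a long query that does not abort.*

1. *For each probe, the query and the open data determine a set of at most one value such that the probe hits exactly if $\nu_i$ belongs to this set.*
2. *The answer is determined by the query, the open data, which probes hit, and, for each hit, whether $i<f$.*

*Proof.* The query mentions no secret label of a stage that remains unfound. It mentions no label in an active round that is not open. Thus the open data describe all stage triggers whose labels are mentioned. In particular, neither secret label of a stage $N$ is mentioned.

It follows that the state after $u'\ell$ is determined by the open data. It is the sink, some $A(x)$, or some $P_j$ whose active round is open. This proves part 1 on the left. On the right, the gate is reached exactly if $v'$ contains a separator and the letters before its first separator take $\nu_i$ to $0$. These letters induce a permutation determined by $g$, which proves part 1 there.

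For part 2, first consider the left side. The query can be accepted only if the run leaves the left states within $y'$. This is impossible if $\ell$ is a lock label or the run is in the sink. The remaining cases are these.

- From $P_j$, the run joins the main run if the label $\ell_0$ of the active round of stage $j$ lies after $\ell$. Otherwise it stays in $P_j$ throughout $y'$.
- From $A(x)$, the run falls into the sink within the round of $\ell$, unless a trigger fires first. A trigger fires exactly if this round is active, $\ell=\ell_i$ with $i<f$, and $x=\nu_i$. The run then joins the main run. For a found stage, this condition depends only on open data. For the current stage, it says that the probe hits and $i<f$.

So the stated information decides whether the run joins the main run. If it does not, the query is rejected. If it does, it follows the main run up to $\ell'$. Let $j$ be the current right stage. There are three cases.

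- The label $\ell'$ precedes the active round of stage $j$. Then it lies in no active round, and the state is a lock state or some $S_{j'}$ with $j'\ge j$. Acceptance would require the secret label of an unfound stage in $v'$. The query is rejected.
- The label $\ell'$ is $\ell_i$ in that round, with $i\le\Lambda$. If $i<f$, the state is $S_j$ and the query is rejected for the same reason. If $i>f$, the state is $A'(\nu_i)$. Without a hit, the query is rejected. With a hit, the run reaches the gate at the first separator of $v'$, and the open data determine the rest.
- The label $\ell'$ is $\ell_{\Lambda+1}$ in that round or lies after it. Then the open data determine both the state after $\ell'$ and the run on $v'$. □

**Bounding the Learner's Progress.** We first exclude lucky guesses.

**Lemma 5.** *In the real experiment, (A1) has probability at most $1/10$. Both (A2) and a false answer have probability $o(1)$.*

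*Proof.* Without rule (A1), the real experiment does not depend on $\rho$. It cuts fewer than $2Q$ blocks, each of which is hidden with probability $1/\Delta$. This gives the first claim.

For (A2), fix all random choices except the active round and index of one stage. By Lemma 4, the answers do not depend on these before the stage becomes current. The long queries asked until then, or until an abort, therefore form a prefix of one fixed sequence. They mention labels from at most $3sQ$ of the stage's $\Lambda$ rounds. Summing over all stages bounds the probability by $6NsQ/\Lambda=o(1)$.

By Lemma 4 again, the whole experiment is independent of the labels selected in the locks. At most $Qm/2+1+m\le m^2$ distinct words receive unchecked answers. For each such word there is a lock of which it contains at most $3s$ labels. Indeed, either the word has length at most $3s$, or its factor $y$ contains no label of one lock, so that all such labels overlap $u$ or $v$.

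Acceptance requires all 15 selected labels of that lock. The word contains them with probability at most $(3s/\Lambda)^{15}\le m^{-3}$. A union bound over the $m^2$ words completes the proof. □

Next we show that hits are expensive, although the learner can read the blocks.

**Lemma 6.** *The blocks can be chosen, independently of the learner, so that more than $T$ distinct cells are hit in the real experiment with probability at most $1/10+o(1)$.*

*Proof.* We begin with the ideal experiment, for arbitrary blocks and fixed $g,\theta,\rho$. The nominal value at a label is the sum of a term determined by $g$ and an *offset* contributed by the hidden blocks. The offset is constant on each cell. One cell in each round has offset zero. All other offsets are independent and uniform, since consecutive offsets differ by independent uniform increments.

By Lemma 4, the experiment uses the offsets of an unfound stage only through tests of the form "the offset of this cell equals $x$". There are at most $2Q$ tests. Given the history, the random offset of a cell not yet hit is uniform on the values not yet tested. A test on such a cell therefore succeeds with probability at most $2/R$ as long as the cell has had fewer than $R/2$ failed tests. At most $4Q/R$ cells have $R/2$ or more failed tests.

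Adding the $2N$ zero-offset cells of the active rounds, the expected number of cells hit is at most $2N+8Q/R$. By (2) and Markov's inequality, it exceeds $T$ with probability at most $1/10$.

We now transfer this bound to the real experiment. Draw all blocks independently according to Lemma 1. A *record* consists of:

- values for $\theta$ and $\rho$;
- a list of fewer than $Q$ long queries, none of which aborts, each given by $u$, $v$, and the endpoints of $y$ in $w$;
- three bits per query, giving its answer and whether it hits on each side.

All blocks have the same length and contain no marker, so the positions of the labels do not depend on the draw. The number of records is at most
$$m^{n+1}\,Q\,\bigl(8m^2k^{2s+2}\bigr)^Q=2^{O(s^5)}<2^p .$$

Fix a record and the blocks that are not hidden. No listed query cuts a hidden block. Hence hidden blocks affect its answers and hits only through their increments. The record thus defines a set $E$ of pairs $(g,\xi)$, namely those keys and vectors of hidden increments that produce the listed bits. By Lemma 2 and a union bound, we can fix all blocks so that, for every record, the real and ideal probabilities of $E$ differ by at most $p2^{-K/2}$.

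For a fixed learner and fixed $\theta,\rho$, the bits determine the course of the experiment, including the cells that are hit. There are at most $8^Q$ possible courses, and each occurs exactly on the set $E$ of its record. By (2), the probability of hitting more than $T$ cells differs between the experiments by at most
$$8^Qp\,2^{-K/2}\le p\,2^{-K/4}.$$
This is $o(1)$, because $K=\Omega(n)$ and $p\le m\le2^{\delta n}$. □

Finally, a learner with few hits cannot locate all the secret labels on one side.

**Lemma 7.** *In the real experiment, the probability that (A3) occurs while at most $T$ cells have been hit is at most $2\Lambda^{-N/4}$.*

*Proof.* Choose a side, and fix all random choices except its $N$ indices $f$. This fixes all nominal values. We encode each vector of indices for which stage $N$ of this side is found with at most $T$ cells hit.

For each stage, write down the number of the long query that finds it, a mentioned label $\ell_i$ that witnesses this, and the difference $f-i$. There are at most
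$$Q\cdot3s\cdot(2\Delta+1)=O(s^7)\le\Lambda^{1/2}$$
possibilities per stage.

For each cell hit on this side, in order of first hit, also write down whether it precedes the secret label. One bit suffices for all probes of the cell, since a probe has $|i-f|>\Delta$ and a cell contains at most $\Delta$ labels. Pad this list to $T$ bits.

From the encoding we can simulate the learner query by query. We know when each stage is found and what its index is, so we know the open data. The nominal values tell us which probes hit. The bits supply the comparisons on the chosen side, and those on the other side follow from the fixed choices. Lemma 4 then gives the answer.

The encoding therefore determines all $N$ indices. At most $\Lambda^{N/2}2^T\le\Lambda^{3N/4}$ of the $\Lambda^N$ vectors have an encoding. Summing over both sides proves the claim. □

Together, the lemmas give the lower bound.

**Theorem 1.** *There are constants $\delta,c_0>0$ such that the following holds for all sufficiently large $n$, all $m$ with $n^{1/\delta}\le m\le2^{\delta n}$, and all $k$ with $16\le k\le m$. For every randomized $m^\delta$-replay learner there are an acceptor with at most $n$ states over $k$ letters and a teacher with counterexamples of length at most $m$ such that, with probability at least $3/4$, the learner does not finish within $m$ equivalence queries and*
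$$c_0\,nm\min\{k,\,n\log k\}$$
*input symbols.*

*Proof.* Fix the blocks as in Lemma 6. For a deterministic learner, Lemmas 5 to 7 bound the probability of an abort or a false answer by $1/10+1/10+o(1)\le1/4$. In every other case the learner does not finish within its budget of $Qm/2$ symbols.

For a randomized learner, this holds for each outcome of its coins. Neither the distribution of targets nor the teacher's strategy depends on the learner. Averaging therefore yields one target on which it fails with probability at least $3/4$. □

We compare this with the bound $O(kn^3+n^2m\log m)$ for $L^\lambda$ [8, Corollary 1], which uses $O(n)$ equivalence queries.

**Corollary 1.** *Fix $\varepsilon>0$. Let $n^{3/\delta}\le m\le2^{\delta n}$ and $\max\{n\log n,m^\varepsilon\}\le k\le m/n$. Among $m^\delta$-replay learners that finish within $m$ equivalence queries, the optimal worst-case expected symbol cost is $\Theta(n^2m\log m)$, with constants depending on $\varepsilon$. It is attained by $L^\lambda$.*

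*Proof.* From $k\ge n\log n$ we get $k\ge\frac12n\log k$. Also $\log k\ge\varepsilon\log m$, so Theorem 1 gives the lower bound. Since $m^\delta\ge n^3$, Proposition 1 shows that $L^\lambda$ belongs to the class. Its first term satisfies $kn^3\le n^2m$. □

**Corollary 2.** *Consider a $\mathrm{poly}(k,n)$-replay learner that finishes within $\mathrm{poly}(k,n)$ equivalence queries. Its expected symbol cost is not bounded by $\mathrm{poly}(k,n)+O(n^2m)$, nor by $\mathrm{poly}(k,n)+h(n)\,m\log m$ for any $h(n)=o(n^2)$.*

*Proof.* Take $k=n^2$ and $m=n^C$, with $C$ so large that all the polynomials and $n$ itself are at most $m^\delta$. Theorem 1 gives $\Omega(n^2m\log n)$ symbols, while $\log m=C\log n$. □

## 6 Demonstration

An informal walk through one left stage shows how the factors of the bound arise. Suppose the learner has a short word that leads to $P_j$. By varying the start of the replayed suffix, it locates the active round with $O(\log m)$ queries. To pass the stage with a short word, it still needs the secret label, which is one of $\Lambda$ candidates.

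A replay that starts at $\ell_i$ reveals whether $i<f$ only if the preceding word has put $\nu_i$ into the register. A useful comparison therefore takes about $R$ attempts, and a stage takes about $\log\Lambda$ comparisons. The learner cannot jump ahead, because it does not know the later active rounds. The resulting factors $R$, $\log\Lambda$, and $N$ correspond to the three factors in the analysis of $L^\lambda$: the short prefixes in one component, the steps of the binary search, and the expansions.

The example also shows two limits of the construction. Once a stage has been passed, a long query can be used to read a bit of the key. The key must therefore have more bits than there are long queries, and it has only $O(kn)$ bits. This is the source of the term $k$ in Theorem 1. Moreover, a learner that may join two distant factors can delete the filler, so the proof depends on the replay restriction.

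## 7 Conclusion

We have proved that replay learners need $\Omega(nm\min\{k,n\log k\})$ input symbols in the parameter range of Theorem 1. For the large alphabets of Corollary 1, the black-box search of $L^\lambda$ is optimal in this class up to a constant factor, even against randomized competitors. Any asymptotic improvement there must leave the class, for instance by joining several long pieces of counterexamples in one query. The optimal cost of replay learning remains open for small alphabets and for counterexamples whose length is superpolynomial in $k$.

## References

1. Angluin, D.: A note on the number of queries needed to identify regular languages. Inf. Control **51**(1), 76–87 (1981)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. **75**(2), 87–106 (1987)
3. Angluin, D.: Negative results for equivalence queries. Mach. Learn. **5**, 121–150 (1990)
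4. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Gener. Comput. **12**, 337–358 (1994)
5. Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. Syst. Sci. **38**(1), 150–164 (1989)
6. Bellare, M., Rompel, J.: Randomness-efficient oblivious sampling. In: FOCS 1994, pp. 276–287. IEEE (1994)
7. Howar, F.: Active learning of interface programs. Ph.D. thesis, TU Dortmund (2012)
8. Howar, F., Steffen, B.: Active automata learning as black-box search and lazy partition refinement. In: Vaandrager Festschrift. LNCS, vol. 13560, pp. 321–338. Springer (2022)
9. Isberner, M., Howar, F., Steffen, B.: The TTT algorithm: a redundancy-free approach to active automata learning. In: RV 2014. LNCS, vol. 8734, pp. 307–322. Springer (2014)
10. Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)
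11. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI 2023. PMLR, vol. 217, pp. 157–180 (2023)
12. Maler, O., Pnueli, A.: On the learnability of infinitary regular sets. Inf. Comput. **118**(2), 316–326 (1995)
13. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. **103**(2), 299–347 (1993)
14. Trevisan, L., Vadhan, S.: Extracting randomness from samplable distributions. In: FOCS 2000, pp. 32–42. IEEE (2000)
15. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: TACAS 2022. LNCS, vol. 13243, pp. 223–243. Springer (2022)
16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)
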